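\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathcal E}
\newcommand{\one}{\mathbf 1}

\title{On Optimal Multiplicative Bounds for Differentially Private\\ Stochastic Convex Optimization with Heavy-tailed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Differentially Private Stochastic Convex Optimization (DP-SCO) when the moments of the gradient are bounded only at the minimizer. In this setting Wang, Xiao, Devadas and Xu (2020) obtained the multiplicative excess risk bound $\tilde O(\frac{\kappa^2d^3}{n\epsilon^4}L^*)$ for $n\ge\tilde\Omega(n_\alpha d^2/\epsilon^2)$. Here $L^*$ is the optimal risk, $\kappa$ is the condition number, and $n_\alpha$ samples make the empirical risk strongly convex. We determine the optimal factor in front of $L^*$. Let $q=\sqrt{d\log(1/\delta)}/(n\epsilon)$. For $n_\alpha\le\kappa$, small $\delta$ and $d\gg\log(1/\delta)$, the factor is
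\[
\Theta\big(\kappa\min\{1,q\}\,(1+n_\alpha q)^2\big).
\]
It is attained without knowledge of $L^*$ as soon as $n\gtrsim n_\alpha\log(1/\delta)/\epsilon$, and this dimension-free threshold is necessary. For $n_\alpha\asymp\kappa$ the factor is first linear, then cubic, and finally quadratic in $q$. We also determine the minimax excess risk under a $k$-th moment bound at the minimizer, for every $k\ge2$, when $n_\alpha\asymp\kappa$ and $n$ exceeds a dimension-free threshold.
\end{abstract}

\section{Introduction}
Private learning algorithms usually calibrate their noise to a bound on the gradients. Heavy-tailed data admit no such bound, even for the squared loss. Wang, Xiao, Devadas and Xu \cite{wxdx} began the study of DP-SCO for such data and proved results of two kinds.

Their gradient descent results (Theorems 5, 7 and 8 of \cite{wxdx}) assume a moment bound throughout the constraint set. These results have since been sharpened to nearly optimal rates \cite{klz,lr,alt,zhao,lowypure,lowyuser}. A moment bound over the whole set is pessimistic, however. For non-negative $H$-smooth losses on a set of diameter $\Delta$, the second moment can be of order $HL^*+H^2\Delta^2$. The resulting guarantees grow with $\Delta$ and do not vanish when the model fits the data perfectly.

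Their first result (Theorem 2 of \cite{wxdx}) uses the gradient noise only at the minimizer $w^*$. It bounds the excess risk by
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{\kappa^2d^3}{n\epsilon^4}\,L^*\Big)\qquad\text{for } n\ge\tilde\Omega\Big(\frac{n_\alpha d^2}{\epsilon^2}\Big).
\end{equation}
The later theorems cited above do not give a bound of this form, and to our knowledge its optimal version was unknown. This leads to the question: {\bf What is the best multiplicative guarantee that a private algorithm can offer, and how many samples are needed to offer one at all?}

We answer both parts. In this summary $q\approx\sqrt{d\log(1/\delta)}/(n\epsilon)$ and $\bar q=\min\{1,q\}$, and we omit an exponentially small precision term.
\begin{enumerate}
\item Under the hypotheses of Theorem 2 of \cite{wxdx}, we obtain excess risk $O(\frac{\beta G_2^2}{\alpha^2}q(1+n_\alpha q))$, where $G_2^2$ is the second moment of the gradient at $w^*$. This needs only $n\ge\tilde\Omega(n_\alpha/\epsilon)$ (Theorem \ref{thm:agg}).

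\item Our main result replaces \eqref{eq:old} by $O(\kappa\bar q(1+n_\alpha q)^2L^*)$, at the same dimension-free sample size (Theorem \ref{thm:main}). Wherever \eqref{eq:old} applies, this is $\tilde O(\frac{\kappa\sqrt d}{n\epsilon}L^*)$. For $n_\alpha\asymp\kappa$ and $\theta=\kappa q$, the factor is
\begin{equation}\label{eq:regimes}
\theta\quad(\theta\le1),\qquad\quad\theta^3\quad(1\le\theta\le\kappa),\qquad\quad\kappa\theta^2\quad(\theta\ge\kappa).
\end{equation}
At the price of one logarithm, quadratic growth of the population risk can replace strong convexity of the empirical risk.

\item If the gradient at $w^*$ has $k$-th moment at most $G^k$ and $n_\alpha\lesssim\kappa$, we obtain
\begin{equation}\label{eq:kintro}
O\Big((1+\kappa\bar q)\,\frac{G^2}{\alpha}\Big[\frac1n+q^{2-2/k}(1+\kappa q)^{2/k}\Big]\Big)
\end{equation}
for $n\ge\tilde\Omega(\kappa/\epsilon+\kappa^{2-2/k})$, in every dimension (Theorem \ref{thm:k}).

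\item We prove lower bounds that match all three results up to constants, including the dependence on $\delta$ (Theorem \ref{thm:lower}). In particular, the cubic regime in \eqref{eq:regimes} cannot be avoided.
\end{enumerate}
The proofs are collected in Appendix \ref{app}.

\section{Related Work}
Suppose that the $k$-th moment of the gradient norm is bounded over the whole constraint set. After the work of \cite{klz,lr}, Asi, Liu and Tian \cite{alt} obtained the nearly optimal convex rate $\tilde O(G\Delta(n^{-1/2}+q^{1-1/k}))$. Its strongly convex counterpart is $\tilde O(\frac{G^2}{\alpha}(\frac1n+q^{2-2/k}))$. Directional moments are treated in \cite{zhao}, pure privacy in \cite{lowypure}, and user-level privacy in \cite{lowyuser}.

Without privacy, bounds that scale with $L^*$ or with the noise at $w^*$ are classical \cite{sst,hs,gower,stich}. The closest private work is that of Asi, Chadha, Cheng and Duchi \cite{accd}. They obtain fast rates under exact interpolation, when $n$ exceeds roughly $\kappa^2+\kappa\sqrt d/\epsilon$, by repeatedly shrinking the domain. Such shrinking makes progress only when $\theta$ is small. Our main new contribution is the range $\theta>1$, together with the lower bounds.

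We use several ideas from earlier work. Our aggregator follows sample-and-aggregate \cite{nrs}, FriendlyCore \cite{fc}, and the weighted averaging of \cite{al}. Lowy \cite{lowyuser} also follows a coarse FriendlyCore step with a refinement, for user-level mean estimation. Our refinement is the phased SGD of \cite{fkt}, applied to Lipschitz extensions \cite{accd,lowypure} or after discarding steep samples \cite{alt}. For higher moments we use propose-test-release \cite{dl}.

The lower bound uses Gaussian fingerprinting \cite{buv,dssuv,cwz}, the group privacy argument of \cite{su}, and rare informative samples as in \cite{bd,accd}. Lower bounds for mean estimation with fewer than $\sqrt d/\epsilon$ samples appear in \cite{nme,ptu}. Our construction couples two families of rare samples. One makes $w^*$ hard to locate, and the other makes a location error expensive while adding nothing to $L^*$.

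\section{Preliminaries}
\begin{definition}[Differential privacy]
An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pp(\mathcal A(D)\in S)\le e^\epsilon\Pp(\mathcal A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one entry.
\end{definition}

\begin{definition}[DP-SCO]
The input consists of $n$ i.i.d.\ samples $x_i\sim\mathcal D$, a loss $\ell$, and a set $\W\subset\R^d$. The population risk is $L(w)=\E\,\ell(w,x)$. We write $w^*$ for a minimizer over $\W$, $L^*=L(w^*)$, and $\Ex(w)=L(w)-L^*$. The goal is an $(\epsilon,\delta)$-DP output $\hat w\in\W$ with small $\Ex(\hat w)$.
\end{definition}

Throughout, $0<\epsilon<1$ and $0<\delta,\zeta\le1/e$. \emph{With high probability} means with probability at least $1-5\zeta$. The integer $J\ge1$ is a precision parameter, and $\Delta$ is the diameter of $\W$. We put
\[
\Lambda=\log\frac1\delta,\quad t=\log\frac1\zeta,\quad \iota=\log\frac J{\delta\zeta},\quad
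q=\frac{\sqrt{d\Lambda}+\iota}{n\epsilon},\quad \bar q=\min\{1,q\},\quad \xi=d\Delta^24^{-J}.
\]
Norms are Euclidean, $\Pi$ denotes projection, and $H$-smooth means that the gradient is $H$-Lipschitz. The symbols $O,\lesssim,\asymp$ hide only absolute constants, and $K$ is a sufficiently large absolute constant.

\begin{assumption}\label{a:basic}
The set $\W$ is compact and convex. Every $\ell(\cdot,x)$ is convex and differentiable on a neighborhood of $\W$. The risk $L$ is finite on $\W$, and $\E\|\nabla\ell(w^*,x)\|^2\le G_2^2$.
\end{assumption}

\begin{assumption}[Noise growth]\label{a:noise}
There are $k\ge2$, $G_k$ and $H\ge0$ such that, for each $w\in\W$, we have $\|\nabla\ell(w,x)\|\le A_w(x)+B_w(x)$ with $A_w,B_w\ge0$ and
\[
\E A_w^2\le G_2^2,\qquad \E A_w^k\le G_k^k,\qquad \E B_w^2\le2H\Ex(w).
\]
\end{assumption}

\begin{assumption}[Smooth losses]\label{a:smooth}
Every $\ell(\cdot,x)$ is non-negative, convex and $H$-smooth on $\R^d$, with $H>0$.
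\end{assumption}

\begin{assumption}[Curvature]\label{a:curv}
For some $\alpha>0$, one of the following holds. We write $\kappa=1+H/\alpha$.
\begin{enumerate}
\item[(a)] For every $N\ge n_\alpha$, the empirical risk of $N$ samples is $\alpha$-strongly convex on $\W$ with probability at least $5/6$. In this case set $b=n_\alpha$.
\item[(b)] $\Ex(w)\ge\frac\alpha2\|w-w^*\|^2$ on $\W$. In this case set $b=2J\lceil16\kappa\rceil$.
\end{enumerate}
\end{assumption}

Assumption \ref{a:curv}(a) is Assumption 2 of \cite{wxdx}. Their Assumption 4, which bounds the second moment of each coordinate by $v$, gives our Assumption \ref{a:noise} with $H=0$, $k=2$ and $G_2^2=vd$.

Assumption \ref{a:smooth} implies Assumption \ref{a:noise} with the moments taken \emph{only at $w^*$}. Indeed, a convex $H$-smooth $f$ on $\R^d$ satisfies
\begin{equation}\label{eq:coco}
\|\nabla f(w)-\nabla f(w^*)\|^2\le2H\big(f(w)-f(w^*)-\langle\nabla f(w^*),w-w^*\rangle\big),
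\end{equation}
and $\langle\nabla L(w^*),w-w^*\rangle\ge0$ on $\W$. So we can take $A_w=\|\nabla\ell(w^*,x)\|$ and $B_w=\|\nabla\ell(w,x)-\nabla\ell(w^*,x)\|$. Non-negativity gives $\|\nabla\ell\|^2\le2H\ell$, so we may also take $G_2^2\le2HL^*$.

We use three standard facts; see \cite{dr} for the first two.
\begin{itemize}
\item Let $\|a-a'\|\le S$ and $\sigma\ge2S\sqrt\Lambda/\epsilon$. Then $\mathcal N(a,\sigma^2I)$ and $\mathcal N(a',\sigma^2I)$ satisfy the $(\epsilon,\delta)$-DP inequality.
\item AboveThreshold adds $\mathrm{Lap}(8/\epsilon)$ noise to a threshold and independent $\mathrm{Lap}(16/\epsilon)$ noise to each query. It reports the first noisy query above the noisy threshold. For queries of sensitivity at most $2$ it is $(\epsilon/2,0)$-DP.
\item If $z\sim\mathcal N(0,\sigma^2I_d)$, then $\|z\|\le\sigma(\sqrt d+\sqrt{2a})$ with probability at least $1-e^{-a}$.
\end{itemize}

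\section{Sample-aggregation based localization}
Algorithm \ref{alg:agg} runs a non-private learner on disjoint blocks and releases a ball. With heavy tails, the observed spread of the block outputs need not bound their distance to $w^*$. We therefore require only that the ball contain one good block output. This is why the algorithm needs neither $G_2$ nor $L^*$.

\begin{algorithm}[ht]
\caption{Private localization}\label{alg:agg}
\textbf{Input:} $n$ samples, $\epsilon,\delta,\zeta,J,b$, and a block learner with outputs in $\W$.
\begin{algorithmic}[1]
\STATE Let $s=\max\{b,\lfloor1/(Kq)\rfloor\}$ and $m=\lfloor n/(2s)\rfloor$. Run the learner on $m$ disjoint blocks of $2s$ samples, obtaining $y_1,\dots,y_m$.
\STATE For $r>0$, let $p_i(r)=\big(\frac1m|\{j:\|y_i-y_j\|\le r\}|-\frac12\big)_+$ and $W_r=\sum_ip_i(r)$.
\STATE Run AboveThreshold with threshold $m/8$ on $W_r$ for $r=2^{-J}\Delta,2^{1-J}\Delta,\dots,\Delta$. Let $r$ be the reported radius, or $\Delta$ if there is none.
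\STATE Let $\mu_r=\sum_ip_i(r)y_i/W_r$, or a fixed point of $\W$ if $W_r=0$.
\STATE Draw $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma=512r\sqrt{\log(2/\delta)}/(m\epsilon)$.
\STATE Return $w^0=\Pi_\W(\mu_r+z)$ and $\rho=3r+\sigma(\sqrt d+\sqrt{2t})$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:agg}
If $n\ge Kb\iota/\epsilon$, then Algorithm \ref{alg:agg} is $(\epsilon,\delta)$-DP. Suppose that each $y_i$ lies in a fixed set $\mathcal Y\subset\{w:\|w-w^*\|\le V\}$ with probability at least $4/5$. Then, with probability at least $1-3\zeta$, some $y_i\in\mathcal Y$ satisfies $\|y_i-w^0\|\le\rho$, and
\[
\rho\lesssim(V+2^{-J}\Delta)(1+bq).
\]
\end{lemma}

Taking empirical risk minimization (ERM) as the block learner gives our first bound.

\begin{theorem}\label{thm:agg}
Suppose that Assumptions \ref{a:basic} and \ref{a:curv}(a) hold, that $L$ is $\beta$-smooth, and that $\nabla L(w^*)=0$. If $n\ge Kn_\alpha\iota/\epsilon$, then with high probability the output of Algorithm \ref{alg:agg} satisfies
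\[
\Ex(w^0)\lesssim\frac{\beta G_2^2}{\alpha^2}\,q\,(1+n_\alpha q)+\beta\xi.
\]
\end{theorem}

Here $J$ enters $q$ and the sample size only through $\log J$. The choice $J=\lceil1/\delta\rceil$ changes only constants and gives $\xi\le d\Delta^24^{-1/\delta}$. A precision term is also implicit in \eqref{eq:old}, whose logarithmic factors depend on the ratio of the range to the noise level.

\begin{remark}
Theorem 2 of \cite{wxdx} states smoothness only for $L$. Under that hypothesis its proof gives $\tilde O(\frac{\beta G_2^2d^3}{\alpha^2n\epsilon^4})$, which Theorem \ref{thm:agg} improves. Its last step, $G_2^2\lesssim\beta L^*$, needs the individual losses to be smooth.

Some such condition is necessary. On $[-1,1]$, let the loss be $\frac12w^2$, plus $\frac1{2p}(w\mp1)^2$ with probability $p\ll1/n$. Then $\alpha=n_\alpha=1$, $\beta=2$ and $L^*=1/4$, but the sign cannot be learned. We therefore read \eqref{eq:old} under Assumption \ref{a:smooth}.
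\end{remark}

\section{Gradient descent based refinement}
Theorem \ref{thm:agg} pays the full smoothness constant for each unit of squared distance to $w^*$. We now lower this price to $\alpha+Hq$.

Let $U=\{w\in\W:\|w-c\|\le\varrho\}$ with $c\in\W$, and let $C,\eta>0$. We attach to each sample $x$ a truncated loss $f_x$ and a step $T_x:U\to U$:
\begin{equation}\label{eq:prox}
f_x(w)=\min_{v\in U}\{\ell(v,x)+C\|w-v\|\},\qquad T_x(w)=\arg\min_{v\in U}\Big\{f_x(v)+\frac{\|v-w\|^2}{2\eta}\Big\}.
\end{equation}
Under Assumption \ref{a:smooth} we use the following cheaper version, which costs two gradient evaluations:
\begin{equation}\label{eq:grad}
f_x=\ell(\cdot,x)\,\one\{\|\nabla\ell(c,x)\|\le C/2\},\qquad T_x(w)=\Pi_U(w-\eta\nabla f_x(w)).
\end{equation}

\begin{algorithm}[ht]
\caption{Private refinement}\label{alg:ref}
\textbf{Input:} $n\ge2$ samples, $\epsilon,\delta,\zeta,J$, a center $w^0\in\W$, a radius $\rho>0$, and $\lambda>0$ with $\lambda\ge Hq$.
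\begin{algorithmic}[1]
\STATE Let $C=2^{10}\lambda\rho/q$ and $I=\lfloor\log_2n\rfloor$.
\FOR{$i=1,\dots,I$}
\STATE Let $n_i=\lfloor2^{-i}n\rfloor$, $\rho_i=8^{1-i}\rho$ and $\eta_i=2^{-20}16^{1-i}/(\lambda n)$.
\STATE Define $T_x$ with center $w^{i-1}$, radius $\rho_i$, level $C$ and step size $\eta_i$.
\STATE Starting from $v_1=w^{i-1}$, compute $v_{j+1}=T_{x_j}(v_j)$ on $n_i$ fresh samples. Let $\bar v^i=\frac1{n_i}\sum_{j\le n_i}v_j$.
\STATE Let $w^i=\Pi_\W(\bar v^i+z_i)$, where $z_i\sim\mathcal N(0,\sigma_i^2I_d)$ and $\sigma_i=4\eta_iC\sqrt\Lambda/\epsilon$.
\ENDFOR
\STATE Return $\hat w=w^{I-1}$. (This equals $\bar v^I$, because $n_I=1$.)
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ref}
Algorithm \ref{alg:ref} is $(\epsilon,\delta)$-DP. Under Assumptions \ref{a:basic} and \ref{a:noise}, for any fixed $u\in\W$ with $\|u-w^0\|\le\rho$, with probability at least $1-\zeta$,
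\[
\Ex(\hat w)\le2\Ex(u)+O\Big(\lambda\rho^2+\frac{tG_2^2}{\lambda n}+\lambda\rho^2\Big(\frac{G_kq^{1-1/k}}{\lambda\rho}\Big)^k\Big).
\]
\end{lemma}

The point $u$ will be a block output, so we need a block learner that controls both distance and risk.

\begin{lemma}\label{lem:block}
Suppose that Assumptions \ref{a:basic}, \ref{a:noise} and \ref{a:curv} hold, and let $s\ge b$. There is a learner that uses $2s$ samples, knows neither $G_2$ nor $L^*$, and with probability at least $4/5$ outputs $y\in\W$ with
\[
\|y-w^*\|^2\lesssim v^2,\qquad\Ex(y)\lesssim(\alpha+H/s)v^2,\qquad\text{where } v^2=\frac{G_2^2}{\alpha^2s}+4^{-J}\Delta^2.
\]
Under Assumption \ref{a:smooth}, the same holds with $v^2=\frac{L^*}\alpha\min\{1,\kappa/s\}+4^{-J}\Delta^2$.
\end{lemma}

Our main method runs Algorithm \ref{alg:agg} with this learner on half of the data. It then runs Algorithm \ref{alg:ref} with $\lambda=\alpha+Hq$ on the other half. Each stage computes $q$ from its own sample size, which affects only constants.

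\begin{theorem}[Main theorem]\label{thm:main}
Suppose that Assumptions \ref{a:basic} and \ref{a:curv} hold and that $n\ge3Kb\iota/\epsilon$. The method above is $(\epsilon,\delta)$-DP and uses neither $G_2$ nor $L^*$. With high probability it satisfies the following.
\begin{enumerate}
\item Under Assumption \ref{a:noise} with $k=2$,
\[
\Ex(\hat w)\lesssim(\alpha+Hq)\Big(\frac{G_2^2}{\alpha^2}\,q\,(1+bq)+\xi\Big).
\]
\item Under Assumption \ref{a:smooth}, with the second stage skipped when $q>1$,
\[
\Ex(\hat w)\lesssim\kappa\bar q\,(1+bq)\big(1+\min\{b,\kappa\}q\big)\,L^*+(\alpha+H)\xi.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Up to logarithms, Part 2 improves \eqref{eq:old} by a factor of $\kappa d^{5/2}/\epsilon^3$ and its sample size requirement by a factor of $d^2/\epsilon$. Under Assumptions \ref{a:smooth} and \ref{a:curv}(b), the method needs no exact ERM. It uses $O(n)$ gradients and projections, and the pairwise distances of the block outputs.

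Part 1 also covers Theorem 7 of \cite{wxdx}. With $H=0$ and $Jq\le1$ it gives $\tilde O(\frac{vd^{3/2}}{\alpha n\epsilon})$ in place of $\tilde O(\frac{d^2}{n\epsilon^2})$. The rate in this special case is already known \cite{klz,alt}.
\end{remark}

\section{Propose-test-release based method for higher moments}
A block of $b$ samples fluctuates at scale $G_2/(\alpha\sqrt b)$, however light the tails are. To benefit from $k>2$ we use a single estimator built from the whole sample. We minimize the average of the Lipschitz extensions, without regularization. Truncation destroys curvature in general. The key step is to show that enough curvature survives on one convex set containing the minimizers of all nearby datasets.

In this section $b=\lceil\max\{\kappa,n_\alpha\}\rceil$ and $J=1$, and $K_1$ is a large absolute constant.

\begin{algorithm}[ht]
\caption{Private localization with higher moments}\label{alg:ptr}
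\textbf{Input:} a dataset $D$ of size $n$, and $\epsilon,\delta,\zeta,\alpha,b,k,G_k$.
\begin{algorithmic}[1]
\STATE Let $C=K_1G_k(b+1/q)^{1/k}$ and $S=4C/(\alpha n)$.
\STATE Let $f_x(w)=\inf_{v\in\R^d}\{\ell(v,x)+C\|w-v\|\}$. Let $w(D)$ be the minimizer of least norm of $F_D=\frac1n\sum_if_{x_i}$ over $\W$.
\STATE Call a dataset \emph{stable} if changing any one entry moves $w(\cdot)$ by at most $S$. Let $N(D)$ be the Hamming distance from $D$ to the unstable datasets, or $n+1$ if there are none.
\STATE If $N(D)+\mathrm{Lap}(2/\epsilon)\le2\Lambda/\epsilon$, return a fixed point of $\W$.
\STATE Otherwise return $w^0=\Pi_\W(w(D)+z)$, where $z\sim\mathcal N(0,16S^2\log(2/\delta)\epsilon^{-2}I)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Higher moments]\label{thm:k}
Suppose that Assumptions \ref{a:basic}, \ref{a:smooth} and \ref{a:curv}(a) hold and that $\nabla L(w^*)=0$. Suppose that $\E\|\nabla\ell(w^*,x)\|^k\le G_k^k$, where $k\ge2$ and $0<G_2\le G_k$ are known. Let $n\ge3\max\{Kb\iota/\epsilon,\,tb^{2-2/k}\}$. Run Algorithm \ref{alg:ptr} on half of the data and, if $q\le1$, Algorithm \ref{alg:ref} on the other half, with $\rho$ and $\lambda$ as in the proof. This method is $(\epsilon,\delta)$-DP, and with high probability
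\[
\Ex(\hat w)\lesssim\frac{1+\kappa\bar q}{\alpha}\Big(\frac{tG_2^2}{n}+G_k^2\,q^{2-2/k}(1+bq)^{2/k}\Big).
\]
\end{theorem}

Theorem \ref{thm:k} is a statistical statement. We do not know how to compute $N(D)$ efficiently.

\section{Lower bounds}
Fix $6\alpha\le\beta\le H$ and an integer $1\le b\le H/\alpha$. Let $\W$ be the centered ball of diameter $\Delta$, and identify a sample with its loss function. Call a distribution \emph{admissible} if
\begin{itemize}
\item it satisfies Assumptions \ref{a:basic}, \ref{a:smooth} and \ref{a:curv}(a) with $n_\alpha=b$, and
\item $L$ is $\alpha$-strongly convex and $\beta$-smooth, with $\nabla L(w^*)=0$.
\end{itemize}
Let $q_0=\sqrt{d\Lambda}/(n\epsilon)$.

\begin{theorem}\label{thm:lower}
Let $\delta\le(\epsilon/d)^2$ and $d\ge K\Lambda$. For every $(\epsilon,\delta)$-DP algorithm and each item below, there is an admissible distribution on which the stated bound holds with probability at least $1/3$.
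\begin{enumerate}
\item If $n\ge b\Lambda/\epsilon$ and $\beta=H$, then
\[
\Ex(\hat w)\gtrsim\kappa\min\{1,q_0\}(1+bq_0)^2L^*+\alpha\Delta^2.
\]
\item If $n\ge b\Lambda/\epsilon$, $k\ge2$, $G>0$ and $\Delta$ is large enough, then $\E\|\nabla\ell(w^*,x)\|^k\le G^k$ and
\[
\Ex(\hat w)\ge c_k\big(\alpha+\min\{\beta,Hq_0\}\big)\frac{G^2}{\alpha^2}\Big(\frac1n+q_0^{2-2/k}(1+bq_0)^{2/k}\Big),
\]
where $c_k>0$ depends only on $k$.
\item If $n\le b\Lambda/(768\epsilon)$, then $L^*=0$ and $\Ex(\hat w)\gtrsim\alpha\Delta^2$.
\end{enumerate}
\end{theorem}

To compare with the upper bounds, take $\zeta$ constant and $J\le\lceil1/\delta\rceil$, so that $q\asymp q_0$ and $\iota\asymp\Lambda$.

Item 1 matches Theorem \ref{thm:main}(2) under Assumption \ref{a:curv}(a). Its term $\alpha\Delta^2$ shows that an additive precision term cannot absorb the error once $4^J\gg\kappa d$. Under Assumption \ref{a:curv}(b), the gap is at most a factor $O(J)$. Item 3 shows that the threshold $n\gtrsim n_\alpha\Lambda/\epsilon$ is necessary.

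Item 2 with $k=2$ matches Theorem \ref{thm:agg} when $H$ is large. With $\beta=H$, it matches Theorem \ref{thm:main}(1) for $k=2$ and $q\le1$, and it matches Theorem \ref{thm:k} for $b=\lfloor H/\alpha\rfloor$ and $G_2=G_k$. So \eqref{eq:kintro} is the minimax rate. In its range of $n$, the rate known for global moment bounds remains valid with moments at $w^*$ exactly when $\kappa\bar q=O(1)$.

\section{Discussion}
We have determined the optimal form of the multiplicative bound of \cite{wxdx}, and the sample size at which such a bound becomes possible. The matching lower bounds require $n_\alpha\lesssim\kappa$, $d\gg\log(1/\delta)$ and polynomially small $\delta$.

Three questions remain. First, we do not know whether the factor $J$ is needed under quadratic growth alone. Second, for $k>2$ we do not know the rate when $\kappa/\epsilon\ll n\ll\kappa^{2-2/k}$. Third, it is open whether an efficient algorithm attains Theorem \ref{thm:k} when $\kappa q>1$.

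\appendix
\section{Omitted Proofs}\label{app}
We often use $nq\ge\iota/\epsilon\ge t$. When $n\ge Kb\iota/\epsilon$, the parameters of Algorithm \ref{alg:agg} satisfy
\begin{equation}\label{eq:par}
m\ge\frac{K\iota}{4\epsilon},\qquad s\asymp b+\frac1q,\qquad bq\le\sqrt d.
\end{equation}

\begin{proof}[\bf Proof of Lemma \ref{lem:agg}]
\emph{Sensitivity.} Fix $r$ and change one sample, and hence one block output. Primes denote the new quantities. The changed index has weight at most $1/2$ in each dataset, and every other weight moves by at most $1/m$. Thus $|W_r-W'_r|\le3/2$.

Call $r$ \emph{safe} if $W_r\ge3m/32$. For safe $r$ we have $W'_r\ge m/16$. Also, some unchanged index $i_0$ has $p_{i_0}>1/m$, and so $p'_{i_0}>0$. Within one dataset, two points of positive weight each have more than $m/2$ points within distance $r$. They share such a point and are therefore within $2r$ of each other.

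It follows that $\mu_r$, and all points of positive weight in either dataset, lie within $2r$ of $y_{i_0}$. Since $\sum_ip_i(y_i-\mu_r)=0$,
\[
W'_r\|\mu'_r-\mu_r\|=\Big\|\sum_ip'_i(y'_i-\mu_r)-\sum_ip_i(y_i-\mu_r)\Big\|\le4r\Big(1+\frac12+\frac12\Big).
\]
Hence $\|\mu'_r-\mu_r\|\le128r/m$.

\emph{Privacy.} Except with probability $(J+2)e^{-m\epsilon/1024}\le\delta\zeta/2$, all Laplace variables are at most $m/64$ in absolute value. On this event the selected radius is safe; the default radius is safe because $W_\Delta=m/2$. The selection is $(\epsilon/2,0)$-DP. For each safe radius, the Gaussian step satisfies the $(\epsilon/2,\delta/2)$-DP inequality. Summing over safe radii and adding the probability of an unsafe one proves $(\epsilon,\delta)$-DP.

\emph{Utility.} By Hoeffding's inequality, at least $3m/4$ outputs lie in $\mathcal Y$, except with probability $e^{-m/200}\le\zeta$. Then $W_r\ge3m/16$ for every $r\ge2V$. On the Laplace event above, this gives $r\le\max\{4V,2^{-J}\Delta\}$.

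A point of positive weight has more than $m/2$ outputs within distance $r$, so one of them lies in $\mathcal Y$. That output is within $3r$ of $\mu_r$. With probability $1-\zeta$ over $z$, it is within $\rho$ of $w^0$. Finally, \eqref{eq:par} gives $\rho\lesssim r(1+nq/m)\lesssim r(1+bq)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:agg}]
Let $\hat L$ be the empirical risk of the first $s$ samples of a block, and let $y^0$ minimize it over $\W$. Let $E_0$ be the event that $\hat L$ is $\alpha$-strongly convex. On $E_0$, the optimality conditions for $y^0$ and $w^*$ give
\[
\alpha\|y^0-w^*\|^2\le\langle\nabla\hat L(w^*),w^*-y^0\rangle\le\langle\nabla\hat L(w^*)-\nabla L(w^*),w^*-y^0\rangle.
\]
Therefore
\begin{equation}\label{eq:erm}
\E\big[\|y^0-w^*\|^2\one_{E_0}\big]\le\frac{G_2^2}{\alpha^2s}.
\end{equation}
By Markov's inequality, $\|y^0-w^*\|^2\le V^2:=30G_2^2/(\alpha^2s)$ with probability at least $\frac56-\frac1{30}=\frac45$. Lemma \ref{lem:agg} and \eqref{eq:par} now give
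\[
\|w^0-w^*\|^2\le(\rho+V)^2\lesssim\frac{G_2^2}{\alpha^2}q(1+bq)+\xi.
\]
The claim follows from $\Ex(w^0)\le\frac\beta2\|w^0-w^*\|^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:ref}]
\emph{Properties of one step.} Let $\chi_x(w)=\min\{C,\|\nabla\ell(w,x)\|\}$. We claim that $T_x$ is non-expansive, that $\|T_x(w)-w\|\le\eta C$, and that for all $w,u\in U$,
\begin{align}
f_x(w)-f_x(u)&\le\chi_x(w)\|w-u\|,\label{eq:p1}\\
f_x(w)-f_x(u)&\ge\ell(w,x)-\ell(u,x)-2\varrho\|\nabla\ell(w,x)\|\,\one\{\|\nabla\ell(w,x)\|>C/4\},\label{eq:p2}\\
f_x(w)-f_x(u)-\tfrac\eta2\chi_x(w)^2&\le\tfrac1{2\eta}\big(\|w-u\|^2-\|T_x(w)-u\|^2\big).\label{eq:p3}
\end{align}

In \eqref{eq:prox}, $f_x$ is convex and $C$-Lipschitz, and $f_x\le\ell(\cdot,x)$ on $U$. If $\|\nabla\ell(w,x)\|\le C$, convexity gives $f_x(u)\ge\ell(w,x)-\chi_x(w)\|u-w\|$, and in particular $f_x(w)=\ell(w,x)$. In all cases $f_x(w)\ge\ell(w,x)-2\varrho\|\nabla\ell(w,x)\|$. These facts give \eqref{eq:p1} and \eqref{eq:p2}.

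Proximal maps are non-expansive. With $T=T_x(w)$, strong convexity of the proximal objective gives
\[
f_x(T)+\frac{\|T-w\|^2+\|T-u\|^2}{2\eta}\le f_x(u)+\frac{\|w-u\|^2}{2\eta}.
\]
Taking $u=w$ gives $\|T-w\|\le\eta C$. Substituting $f_x(T)\ge f_x(w)-\chi_x(w)\|T-w\|$ gives \eqref{eq:p3}.

In \eqref{eq:grad}, the parameters of the algorithm satisfy $H\varrho\le C/4$ and $H\eta\le1$. A retained loss has gradient norm at most $3C/4$ on $U$, and a discarded loss has gradient norm above $C/4$ on $U$. This gives \eqref{eq:p1}, \eqref{eq:p2} and the bound on the step length. A gradient step of size at most $1/H$ is non-expansive, and \eqref{eq:p3} is the usual projected gradient inequality.

\emph{Privacy.} Changing a sample of phase $i$ separates the two runs by at most $2\eta_iC$ at that step. Later steps do not increase the distance. So $w^i$ is $(\epsilon,\delta)$-DP given $w^{i-1}$. The phases use disjoint samples and communicate only through the points $w^i$, which proves privacy.

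\emph{Noise.} Put $t_i=3it$. We have $\eta_iC=2^{-10}2^{1-i}\rho_i/(nq)$, and so $3\eta_it_iC\le\rho_i$. With probability at least $1-e^{-t_i}$,
\[
\|z_i\|\le\sigma_i(\sqrt d+\sqrt{6it})\le8i\,\eta_iC\,nq\le\rho_i/8=\rho_{i+1}.
\]
On this event $\bar v^i$ belongs to the set $U$ of phase $i+1$. Set $\bar v^0=u$.

\emph{One phase.} Condition on the phases before phase $i$, and suppose that $u'=\bar v^{i-1}\in U$. By Assumption \ref{a:noise}, $\E\chi_x(w)^2\le2G_2^2+4H\Ex(w)$. If $\|\nabla\ell(w,x)\|>C/4$, then $\max\{A_w,B_w\}>C/8$. Hence
\begin{align*}
\E\big[\|\nabla\ell(w,x)\|\one\{\|\nabla\ell(w,x)\|>C/4\}\big]
&\le2\E[A_w\one\{A_w>C/8\}]+2\E[B_w\one\{B_w>C/8\}]\\
&\le2G_k^k(8/C)^{k-1}+32H\Ex(w)/C.
\end{align*}
Let $X_j=f_{x_j}(v_j)-f_{x_j}(u')-\frac{\eta_i}2\chi_{x_j}(v_j)^2$, and let $\E_j$ be the expectation over $x_j$ given the past. By \eqref{eq:p3}, $\sum_jX_j\le\rho_i^2/(2\eta_i)$. By \eqref{eq:p1}, $|X_j|\le3\rho_i\max\{\chi_{x_j}(v_j),\chi_{x_j}(u')\}$. Together with \eqref{eq:p2}, this gives
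\begin{align*}
\E_jX_j&\ge\Big(1-\frac{64H\rho_i}C-2H\eta_i\Big)\Ex(v_j)-\Ex(u')-\eta_iG_2^2-4\rho_iG_k^k(8/C)^{k-1},\\
\E_jX_j^2&\le36\rho_i^2\big(G_2^2+H\Ex(v_j)+H\Ex(u')\big).
\end{align*}
Let $\nu=\eta_it_i/\rho_i^2$, so that $\nu|X_j|\le1$. Since $e^{-a}\le1-a+a^2$ for $|a|\le1$, the partial products of $\exp(\nu\E_jX_j-\nu X_j-\nu^2\E_jX_j^2)$ form a supermartingale. With probability at least $1-e^{-t_i}$, therefore,
\[
\sum_j\E_jX_j\le\sum_jX_j+\nu\sum_j\E_jX_j^2+\frac{t_i}\nu.
\]
Because $\lambda\ge Hq$ and $nq\ge t$, we have $64H\rho_i/C+38H\eta_it_i\le8^{-i}$. Dividing by $n_i$ and using convexity of $L$,
\[
(1-8^{-i})\Ex(\bar v^i)\le(1+8^{-i})\Ex(\bar v^{i-1})+\frac{3\rho_i^2}{2\eta_in_i}+37\eta_it_iG_2^2+4\rho_iG_k^k(8/C)^{k-1}.
\]

\emph{All phases.} The total failure probability is at most $2\sum_ie^{-3it}\le\zeta$, and $\prod_i\frac{1+8^{-i}}{1-8^{-i}}<2$. Moreover,
\[
\frac{\rho_i^2}{\eta_in_i}\lesssim2^{-i}\lambda\rho^2,\qquad\sum_i\eta_it_i\lesssim\frac t{\lambda n},\qquad\sum_i\rho_i\le2\rho,\qquad\frac8C\le\frac q{\lambda\rho}.
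\]
Iterating the recursion up to $\bar v^I=\hat w$ proves the lemma.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:block}]
Consider a step $w^+=\Pi_\W(w-\eta\nabla\ell(w,x))$ with $4H\eta\le1$. Convexity and Assumption \ref{a:noise} give
\begin{equation}\label{eq:sgd}
\E\|w^+-w^*\|^2\le\|w-w^*\|^2-\eta\Ex(w)+2\eta^2G_2^2.
\end{equation}
From the first $s$ samples we construct a point $y^0$ and an event $E_0$ with $\Pp(E_0)\ge5/6$, such that $e_0:=\E[\|y^0-w^*\|^2\one_{E_0}]\lesssim v^2$.

Under Assumption \ref{a:curv}(a), take the ERM and use \eqref{eq:erm}. If the losses are non-negative, then on $E_0$ we also have $\frac\alpha2\|y^0-w^*\|^2\le\hat L(w^*)$, so $e_0\le2L^*/\alpha$. With $G_2^2\le2HL^*$, this gives the second form of $v^2$.

Under Assumption \ref{a:curv}(b), let $E_0$ be the sure event and use a two-stage schedule as in \cite{stich}. Put $j_0=\lceil16\kappa\rceil$ and $s_1=\lfloor s/2\rfloor\ge Jj_0$. By \eqref{eq:sgd}, a step of size $4/(\alpha j)$ with $j\ge j_0$ takes a mean squared distance $e$ to at most
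\[
(1-2/j)\,e+\frac{32G_2^2}{\alpha^2j^2}.
\]
First take $s_1$ steps with $j=j_0$. They lead to $e\le4^{-J}\Delta^2+16G_2^2/(\alpha^2j_0)$. Then take steps with $j=j_0+1,\dots,j_0+s_1$. Since $j(j-2)\le(j-1)^2$, each of these increases $j^2e$ by at most $32G_2^2/\alpha^2$. The last iterate $y^0$ thus satisfies
\[
e_0\le4^{-J}\Delta^2+\frac{32G_2^2}{\alpha^2(j_0+s_1)}.
\]
Here $s\ge\kappa$, so both forms of $v^2$ follow.

In either case, start from $y^0$ and take $s$ further steps with $\eta=1/(4H+\alpha s)$. Let $y$ be the average of the $s$ points at which gradients are evaluated, and put $Q=e_0+2s\eta^2G_2^2$. Summing \eqref{eq:sgd} gives
\[
\E[\|y-w^*\|^2\one_{E_0}]\le Q,\qquad\E[\Ex(y)\one_{E_0}]\le\frac Q{\eta s}=(\alpha+4H/s)Q.
\]
We have $2s\eta^2G_2^2\le2G_2^2/(\alpha^2s)$. Under Assumption \ref{a:smooth} we also have $2s\eta^2G_2^2\le G_2^2/(8H\alpha)\le L^*/(4\alpha)$. So $Q\lesssim v^2$. Two applications of Markov's inequality, each with failure probability $1/60$, finish the proof.
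\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
The two stages use disjoint data, so privacy follows from Lemmas \ref{lem:agg} and \ref{lem:ref}.

Apply Lemma \ref{lem:agg} with $\mathcal Y$ the set of points that satisfy both bounds of Lemma \ref{lem:block}. Since $1/s\lesssim q$, we obtain a point $u$ with
\[
\|u-w^0\|\le\rho\lesssim v(1+bq),\qquad\|u-w^*\|\lesssim v,\qquad\Ex(u)\lesssim\lambda v^2.
\]
The triple $(u,w^0,\rho)$ is independent of the second half of the data. Lemma \ref{lem:ref} with $k=2$ gives
\begin{equation}\label{eq:final}
\Ex(\hat w)\lesssim\lambda v^2(1+bq)^2+qG_2^2/\lambda.
\end{equation}
Part 1 follows from \eqref{eq:par} and $\lambda\ge\alpha$.

For Part 2, use the second form of $v^2$ and write $\theta=\kappa q$. The precision term contributes $O((\alpha+H)\xi)$ in both cases below.

Suppose that $q\le1$. The last term of \eqref{eq:final} is at most $2\theta L^*$. The coefficient of $L^*$ in the first term is of order at most
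\[
(1+\theta)\min\Big\{1,\frac\theta{1+bq}\Big\}(1+bq)^2.
\]
This is at most $2\theta(1+bq)^2$, and also at most $\theta(1+\theta)(1+bq)$, as required.

Suppose that $q>1$, so that $\hat w=w^0$. Smoothness and $G_2^2\le2HL^*$ give $\Ex(w^0)\le L^*+H\|w^0-w^*\|^2$. The coefficient of $L^*$ is now of order at most
\[
1+\kappa\min\{1,\kappa/b\}(1+bq)^2\le2\kappa(1+bq)(1+\min\{b,\kappa\}q).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:k}]
We analyze Algorithm \ref{alg:ptr} on $n\ge\max\{Kb\iota/\epsilon,\,tb^{2-2/k}\}$ samples.

\emph{Privacy.} The function $N(D)$ has sensitivity $1$, so the test is $(\epsilon/2,0)$-DP. An unstable dataset passes it with probability $\delta/2$. For a stable dataset, the Gaussian step satisfies the $(\epsilon/2,\delta/2)$-DP inequality against every neighbor. Hence the algorithm is $(\epsilon,\delta)$-DP.

\emph{The extensions.} The function $f_x$ is finite because $\ell\ge0$, and it is convex and $C$-Lipschitz. Its conjugate is the conjugate of $\ell(\cdot,x)$ restricted to the ball of radius $C$. That conjugate is $1/H$-strongly convex, so $f_x$ is $H$-smooth.

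Wherever $\|\nabla\ell(w,x)\|\le C$, the two functions have the same value and gradient. Conversely, the conjugates have the same subgradients in the open ball, so $\|\nabla f_x(w)\|<C$ implies $\nabla\ell(w,x)=\nabla f_x(w)$. Thus $f_x=\ell(\cdot,x)$ on the open set $\{\|\nabla f_x\|<C\}$.

\emph{A good event.} The choice of $C$ gives $(G_k/C)^k\le K_1^{-k}\min\{q,1/b\}$. With probability at least $1-2\zeta$, the following three statements hold.
\begin{enumerate}
\item[(i)] At most $n/(16b)$ samples have $\|\nabla\ell(w^*,x_i)\|>C/2$.
\item[(ii)] Among the $\lfloor n/b\rfloor$ consecutive blocks of size $b$, at least $3n/(4b)$ have an $\alpha$-strongly convex empirical risk.
\item[(iii)] $\|\nabla F_D(w^*)\|\le O(G_2\sqrt{t/n}+Ct/n)+2C(G_k/C)^k$.
\end{enumerate}
Statements (i) and (ii) are Chernoff bounds, since $n/b\ge Kt$. For (iii), the truncation bias is at most $2G_k^k/C^{k-1}$. The deviation is controlled by the vector Bernstein inequality \cite{pin}. It states that the average of $n$ i.i.d.\ vectors of norm at most $C$ and second moment at most $G_2^2$ is within $O(G_2\sqrt{t/n}+Ct/n)$ of its mean, with probability at least $1-e^{-t}$.

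Let $N_0=\lceil2\iota/\epsilon\rceil+1\le n/(8b)$ and $a=\|\nabla F_D(w^*)\|+2N_0C/n$. The condition $n\ge tb^{2-2/k}$ gives $G_2\sqrt{t/n}\le C/(K_1b)$. For large $K$ and $K_1$, statement (iii) therefore yields
\begin{equation}\label{eq:a}
a\le\frac C{32b}\qquad\text{and}\qquad a\lesssim G_2\sqrt{t/n}+Cq.
\end{equation}

\emph{Curvature survives.} Define
\[
\Phi(w)=F_D(w)-F_D(w^*)-\langle\nabla F_D(w^*),w-w^*\rangle,\qquad U=\Big\{w\in\W:\Phi(w)\le\frac{C^2}{128Hb}\Big\}.
\]
The set $U$ is compact and convex, and it contains $w^*$. Fix $w\in U$. By \eqref{eq:coco},
\[
\frac1n\sum_i\|\nabla f_{x_i}(w)-\nabla f_{x_i}(w^*)\|^2\le\frac{C^2}{64b}.
\]
So at most $n/(16b)$ of these differences have norm at least $C/2$. With (i), all but $n/(8b)$ samples satisfy $f_{x_i}=\ell(\cdot,x_i)$ near $w$.

Let $D'$ differ from $D$ in at most $N_0$ entries. By (ii), at least $n/(2b)$ strongly convex blocks contain neither an exceptional sample nor a changed one. Hence $F_{D'}$ is $\frac\alpha2$-strongly convex on a neighborhood of $w$ in $\W$. This holds for every $w$ in the convex set $U$, so $F_{D'}$ is $\frac\alpha2$-strongly convex on $U$.

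\emph{Stability.} Let $w'$ minimize $F_{D'}$ over $U$. Then $F_{D'}(w')\le F_{D'}(w^*)$, and $F_{D'}-F_D$ is $(2N_0C/n)$-Lipschitz. Consequently,
\[
\frac\alpha4\|w'-w^*\|^2\le\Phi(w')\le a\|w'-w^*\|.
\]
It follows that $\|w'-w^*\|\le4a/\alpha$. By \eqref{eq:a} and $\alpha b\ge H$, also $\Phi(w')\le4a^2/\alpha\le C^2/(256Hb)$. The constraint defining $U$ is thus inactive, and $w'$ is the unique minimizer of $F_{D'}$ over $\W$.

For two neighboring datasets $D',D''$ of this kind, strong convexity on $U$ gives
\[
\frac\alpha2\|w(D')-w(D'')\|^2\le\frac{2C}n\|w(D')-w(D'')\|.
\]
So every dataset within distance $N_0-1$ of $D$ is stable, and $N(D)\ge N_0$.

\emph{Conclusion.} Except with further probability $2\zeta$, the test is passed and $\|z\|\lesssim Cq/\alpha$. By \eqref{eq:a}, for an absolute constant $K_2\ge1$,
\[
\|w^0-w^*\|\le\rho:=\frac{K_2}\alpha\Big(G_2\sqrt{t/n}+G_kq^{1-1/k}(1+bq)^{1/k}\Big).
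\]
If $q>1$, use $\Ex(w^0)\le H\rho^2/2$. Otherwise apply Lemma \ref{lem:ref} with this $\rho$, with $u=w^*$, and with $\lambda=\alpha+Hq$. For large $K_2$, each of its three error terms is $O(\lambda\rho^2)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:lower}]
Fix $0<R\le\Delta/4$. Each construction specifies a number $\gamma\in(0,1]$, and we set $r=R/\gamma$. Let $g_0,g_1,\dots$ be independent standard Gaussian vectors in $\R^d$, and let $\mu=rg_0/\sqrt d$.

A \emph{pool of mass $p$ and width $\sigma$} consists of $m(p)=\lceil32pn\epsilon/\Lambda\rceil$ points $y_i=\mu+\sigma g_i/\sqrt d$. Different points use different vectors $g_i$. Pools are drawn once and are part of the description of the distribution. Each sample uses a given pool with probability $p$, and then picks a uniform point of it. Put
\[
c_0=10^{-7},\qquad p_b=\min\{1,24/b\},\qquad M=\sqrt{d/\Lambda}.
\]
We may assume $M\ge10^6$. Note that $m(p)=\lceil32Mp/q_0\rceil$.

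\medskip\noindent\emph{Step 1: the distributions.} A sample is a sum $\phi+\psi$ of two independently drawn functions.

The function $\psi$ makes errors expensive. It uses a pool of mass $p'=\min\{1,c_0q_0\}$ and width $r/100$. It is zero when that pool is not used, and otherwise
\[
\psi(w)=\frac{h'}2\big(\|w-\gamma y\|-R/10\big)_+^2,\qquad h'=\tfrac13\min\{H,\beta/p'\},
\]
where $y$ is the chosen point. This is a multiple of the squared distance to a ball, so it is convex and $h'$-smooth.

The function $\phi$ determines $w^*$. It has one of three forms.
\begin{itemize}
\item[(A)] Used when $p_b\ge c_0q_0$. Take a second pool of mass $p=c_0q_0$ and width $\sigma=r/100$. Let $\phi(w)=\frac\alpha2\|w\|^2$, plus $\frac h2\|w-y\|^2$ when the pool is used. Here $h=\min\{H/3,\alpha/p\}$ and $\gamma=ph/(\alpha+ph)$.
\item[(B)] Used when $p_b<c_0q_0$. Take a second pool of mass $p=p_b$ and width $\sigma=rp/(100c_0q_0)\le r/100$. Let $\phi(w)=\frac h2\|w-y\|^2$ when the pool is used, and $\phi=0$ otherwise. Here $h=2\alpha/p\le H/3$ and $\gamma=1$.
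\item[(C)] Let $\phi(w)=\frac\alpha2\|w-y\|^2$, with a fresh point $y=\mu+\sigma g/\sqrt d$ for every sample. Here $\sigma=200r\sqrt n$ and $\gamma=1$.
\end{itemize}
Every loss is non-negative, convex and $H$-smooth. The function $\E\phi$ is a quadratic with curvature in $[\alpha,2\alpha]$, so $L$ is $\alpha$-strongly convex and $\beta$-smooth.

Assumption \ref{a:curv}(a) is immediate in (A) and (C), and in (B) when $p=1$. In (B) with $p=24/b$ and $N\ge b$, Chebyshev's inequality gives $\Pp(\mathrm{Bin}(N,p)<Np/2)\le4/(Np)\le1/6$, which suffices.

\medskip\noindent\emph{Step 2: the pools are small.} Every pool above, of mass $p$ and width $\sigma$, satisfies
\begin{equation}\label{eq:budget}
m(p)\,r/\sigma\le M/1000.
\end{equation}
For a pool with $p\le c_0q_0$ and $\sigma=r/100$, the left side is at most $100(32c_0M+1)$. In (B), the condition $n\ge b\Lambda/\epsilon$ gives $Mp/q_0=pn\epsilon/\Lambda\ge1$, so the left side is at most $3300c_0M$.

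Let $\mathcal G$ be the event that $g_0$ and the vectors $g_i$ of all pool points have norm in $[0.9\sqrt d,1.1\sqrt d]$. By \eqref{eq:budget} there are at most $\sqrt d$ such vectors, so $\Pp(\mathcal G)\ge0.99$.

The minimizer of $\E\phi$ is $\gamma$ times the average of its pool in (A) and (B), and it is $\mu$ in (C). On $\mathcal G$, this minimizer and all centers $\gamma y$ of $\psi$ lie within $0.011R$ of $\gamma\mu$. Every $\psi$ therefore vanishes near the minimizer. That point is thus $w^*$. It is interior to $\W$, the distribution is admissible, and $\psi$ contributes neither to $L^*$ nor to $\nabla\ell(w^*,x)$.

Also on $\mathcal G$, every $w$ with $\|w-\gamma\mu\|\ge R/5$ satisfies
\begin{equation}\label{eq:cost}
\Ex(w)\ge\frac\alpha2(0.18R)^2+\frac{p'h'}2(0.08R)^2\gtrsim\big(\alpha+\min\{\beta,Hq_0\}\big)R^2.
\end{equation}

\medskip\noindent\emph{Step 3: privacy limits the correlation with a pool point.} Let $u=\hat w/\|\hat w\|$, with $u=0$ if $\hat w=0$. Probabilities now include the draw of $\mu$ and of the pools.

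Fix a pool point $y_i$. The number of samples that use it is binomial with mean at most $\Lambda/(32\epsilon)$. By a Chernoff bound, it exceeds $\Lambda/(4\epsilon)$ with probability at most $(e/8)^{\Lambda/(4\epsilon)}\le\delta^{1/4}$.

Replace $g_i$ by an independent copy in those samples, and let $u'$ be the resulting normalized output. It is independent of $g_i$, so $\Pp(\langle u',g_i\rangle>\sqrt\Lambda)\le\delta^{1/2}$. For datasets that differ in $N$ entries, group privacy gives $\Pp(S)\le e^{N\epsilon}(\Pp'(S)+\delta/\epsilon)$. Apply this conditionally on $g_i$ and on both datasets. Since $\delta\le(\epsilon/d)^2$,
\[
\Pp(\langle u,g_i\rangle>\sqrt\Lambda)\le\delta^{1/4}+\delta^{-1/4}(\delta^{1/2}+\delta/\epsilon)\le3\delta^{1/4}\le3/\sqrt d.
\]
Using $\E(\|g_i\|-\sqrt d)_+\le1$, we conclude that
\begin{equation}\label{eq:trace}
\E\langle u,g_i\rangle\le\sqrt\Lambda+3+1\le5\sqrt\Lambda.
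\end{equation}

\medskip\noindent\emph{Step 4: the output misses $\gamma\mu$.} List all points $y_i=(rg_0+\sigma_ig_i)/\sqrt d$, including the $n$ fresh points in (C). The centered Gaussian vector $g_0-\sum_i(r/\sigma_i)g_i$ is uncorrelated with every $y_i$. It is therefore independent of all of them jointly, and hence of $u$. Thus
\[
\E\langle u,g_0\rangle=\sum_i\frac r{\sigma_i}\E\langle u,g_i\rangle.
\]
By \eqref{eq:budget} and \eqref{eq:trace}, each pool contributes at most $\sqrt d/200$. The fresh points in (C) contribute at most $\frac r\sigma\E\|\sum_ig_i\|\le\sqrt d/200$. In every construction,
\begin{equation}\label{eq:corr}
\E\langle u,g_0\rangle\le\sqrt d/100.
\end{equation}
Let $F$ be the event $\|\hat w-\gamma\mu\|\ge R/5$, and let $\pi=\Pp(\mathcal G\cap F)$. We bound $\langle u,g_0\rangle$ from below on three events.
\begin{itemize}
\item On $\mathcal G\setminus F$ we have $\langle u,\gamma\mu\rangle\ge\sqrt{\|\gamma\mu\|^2-R^2/25}$, so $\langle u,g_0\rangle\ge0.87\sqrt d$.
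\item On $\mathcal G\cap F$ we have $\langle u,g_0\rangle\ge-1.1\sqrt d$.
\item The complement of $\mathcal G$ contributes at least $-0.1\sqrt d$ to the expectation, by Cauchy--Schwarz.
\end{itemize}
So \eqref{eq:corr} gives $0.87(0.99-\pi)-1.1\pi-0.1\le0.01$, and hence $\pi>1/3$. By averaging, there is a realization of $\mu$ and the pools in $\mathcal G$ for which $\hat w$ obeys \eqref{eq:cost} with probability at least $1/3$.

\medskip\noindent\emph{Step 5: the noise at $w^*$.} Work on $\mathcal G$, and let $\Gamma=(\E\|\nabla\ell(w^*,x)\|^k)^{1/k}$.

In (A) we have $bq_0\lesssim1$ and $ph/(2\alpha)\le\gamma\le ph/\alpha$. Hence
\[
\Gamma\le2\alpha R+3p^{1/k}hr\lesssim\alpha Rq_0^{1/k-1},\qquad
L^*\le\E\phi(0)\le phr^2\le\frac{4\alpha^2R^2}{ph}\lesssim\frac{\alpha R^2}{\min\{1,\kappa q_0\}}.
\]
In (B) we have $bq_0\ge1$ and $p\asymp1/b$, and every point of the pool of $\phi$ is within $2.2\sigma$ of $w^*$. Hence
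\[
\Gamma\le2.2p^{1/k}h\sigma\lesssim\frac{\alpha R}{b^{1/k}q_0},\qquad L^*\le\alpha(2.2\sigma)^2\lesssim\frac{\alpha R^2}{(bq_0)^2}.
\]
Whichever of (A) and (B) applies, we obtain
\begin{equation}\label{eq:noise}
\Gamma\,q_0^{1-1/k}(1+bq_0)^{1/k}\lesssim\alpha R,\qquad\min\{1,\kappa q_0\}(1+bq_0)^2L^*\lesssim\alpha R^2.
\end{equation}
In (C), $\Gamma\lesssim\sqrt k\,\alpha R\sqrt n$.

For item 1, take $R=\Delta/4$. With $\beta=H$, the right side of \eqref{eq:cost} has order $(1+\kappa\min\{1,q_0\})\alpha R^2$. Combine this with \eqref{eq:noise} and the inequality $(1+x)\min\{1,x\}\ge x$.

For item 2, choose $R$ so that the bound on $\Gamma$ in \eqref{eq:noise}, or the one in (C), equals $G$. Use the construction that gives the larger $R$, and apply \eqref{eq:cost}. The only requirement on the diameter is $\Delta\ge4R$.

For item 3, take $R=r=\Delta/4$ and $\psi=0$. Let $\phi(w)=\frac\alpha{p_b}\|w-\mu\|^2$ with probability $p_b$, and $\phi=0$ otherwise. On $\mathcal G$ this distribution is admissible, as in (B), and $L^*=0$. Since $np_b\le\Lambda/(32\epsilon)$, Step 3 applies to $g_0$ itself and gives \eqref{eq:corr}. The rest of Step 4 then gives $\|\hat w-\mu\|\ge R/5$ with probability at least $1/3$, and so $\Ex(\hat w)\gtrsim\alpha\Delta^2$.
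\end{proof}

\end{document}
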